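# Forecasting Partially Observed Harris Recurrent Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one step ahead forecasting when the data are an unknown function of an unknown, possibly null recurrent, Harris chain. The initial law is absolutely continuous with respect to the invariant measure, and errors are averaged over the unobserved visits to any set of finite invariant measure. We construct one forecaster whose average distance from the true conditional distribution vanishes almost surely whenever some return time has a finite logarithmic moment. The result extends to conservative ergodic systems with the same moment condition. If the chain is countable and the observations take finitely many values, less is needed: for convergence in probability it suffices that $\sum_{\log n<t\le n}\Pr(T>t)/t\to0$, where $T$ is the return time. Under regularity assumptions on the tail bound for $T$, neither condition can be relaxed, whatever the forecaster. For binary data the boundary is located by the function $\log^*$.

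**Key Words:** Hidden Markov Model, Null Recurrence, Sequential Forecasting, Sieve, Universal Prediction.

## 1 Introduction

Sancetta (2007) studies conditional estimation and sequential forecasting for Harris recurrent Markov chains (HRMC), without stationarity or mixing. The chain has to be observed, which rules out GARCH among other models. He notes that a stationary model could be treated by a sieve with a growing number of lags, and that this route is closed for general HRMC because they may be null recurrent.

We ask whether the chain really needs to be observed. Can a forecaster who sees only a function of a recurrent chain, and knows neither the function nor the chain, eventually match someone who knows both?

The answer depends on how fast the chain recurs and on how much information one observation can carry. Suppose the return time to some set of finite invariant measure has tail $O(1/b(n))$, with $b$ regular in the sense of Condition 11.

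- For continuous observations, the answer is yes if and only if $\sum_n 1/(nb(n))<\infty$.
- For binary functions of countable chains, the answer is yes if $\sum_{\log n<t\le n}1/(tb(t))$ tends to zero, and no if it stays bounded away from zero.

The two boundaries differ (Example 15). One forecaster, a mixture over finite memory rules, attains both.

For stationary ergodic processes, forecasters that are consistent in time average go back to Bailey (1976) and Ornstein (1978); see also Algoet (1992) and Morvai and Weiss (2011). Theorem 8 contains the basic form of their result. Györfi et al. (1998) and Ryabko and Ryabko (2015) use countable chains to show that certain stronger requirements cannot be met. In the null recurrent case, Yakowitz (1993) and Karlsen and Tjøstheim (2001) treat observed chains under smoothness conditions. Aaronson and Park (2009) introduced the logarithmic moment condition in the entropy theory of infinite measure systems, and related it to the first series above. We know of no earlier universal forecaster for hidden null recurrent chains, and of no earlier appearance of the second condition.

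The forecaster uses the sleeping experts of Freund et al. (1997), with a prior on when they wake, as in Bousquet and Warmuth (2002), Koolen and van Erven (2010) and Koolen et al. (2012). Showing that two forecasters agree because both pass the same tests is an idea of Dawid (1985).

The lower bounds build on the random coin tossing model of Harris and Keane (1997) and the conditional second moment method of Levin et al. (2001); see Alexander and Berger (2018) for the related pinning problem. We combine these with the hybrid argument of cryptography (Goldwasser and Micali, 1984) and a recursion of Derrida and Retaux (2014). The exact solvability of that recursion is known (Hu et al., 2020, Li and Zhang, 2024, Alsmeyer et al., 2025).

Section 2 states the results, Section 3 applies them, and Section 4 lists their limitations. Proofs are in the Appendix. We first give two models to keep in mind.

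### 1.1 Models with an Unobserved Recurrent Component

**Example 1** *In the GARCH(1,1) model, $Y_n=Z_n\sigma_n$ and $\sigma_n^2=\alpha_0+\alpha_1Y_{n-1}^2+\beta\sigma_{n-1}^2$ with $(Z_n)$ iid. The pair $X_n=(Y_n,\sigma_n^2)$ is Markov, but only its first entry is seen. Theorem 7 applies whenever $X$ satisfies Conditions 3 and 6.*

**Example 2** *Let $(S_n)$ be a simple or centered Gaussian random walk on the line, $(Z_n)$ independent iid noise, and $Y_n=g(S_n,Z_n)$ with $g$ measurable and unknown. Then $X_n=(S_n,Z_n)$ is a null recurrent HRMC. This covers stochastic volatility with a unit root, and a walk seen through an arbitrary noisy scenery.*

## 2 Conditional Forecasting without Observing the Chain

**Condition 3** *$X=(X_n)_{n\ge0}$ is an HRMC on a standard Borel space $E$, with kernel $P$ and invariant measure $\pi$. The law of $X_0$ is absolutely continuous with respect to $\pi$. The observations are $Y_n=\varphi(X_n)$, where $\varphi$ is a measurable map into a known standard Borel space $F$.*

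**Remark 4** *Some restriction on $X_0$ is needed. Let $(\xi_n)$ be iid uniform on $[0,1)$, $X_n=(\xi_{n-1},\xi_n)$ and $Y_n=(\xi_n-2\xi_{n-1}\bmod 1,\lfloor2\xi_{n-1}\rfloor)$. Then $Y$ is iid, yet anyone who knows $X_0$ predicts its second entry without error.*

The target is
$$Q_n:=\Pr(Y_{n+1}\in\cdot\mid Y_0,\dots,Y_n).$$
A forecaster is a sequence of probability measures $\Phi_n$ on $F$, each a measurable function of $Y_0,\dots,Y_n$.

Fix a measure determining sequence of measurable functions $f_i:F\to[0,1]$, such as the indicators of rational orthants, and put
$$\|\mu-\mu'\|^2:=\sum_{i\ge1}2^{-i}(\mu f_i-\mu'f_i)^2 .$$
This is a Hilbert norm. In it, the probability measures form a separable convex set of diameter at most one.

A null recurrent chain can spend a nonvanishing fraction of its time in states it has never visited, about which nothing can have been learned. We therefore average over visits to sets of finite measure.

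**Definition 5** *For $0<\pi(A)<\infty$, let $t_1<t_2<\dots$ be the times at which $X_n\in A$, and set*
$$\mathcal E_k(\Phi,A):=\frac1k\sum_{i=1}^k\|\Phi_{t_i}-Q_{t_i}\|^2 .$$
*The forecaster $\Phi$ is consistent if $\mathcal E_k(\Phi,A)\to0$ in probability for every such $A$.*

The forecaster is told neither $A$ nor the times $t_i$. If $\pi$ is finite, $A=E$ gives the usual time average.

For $0<\pi(C)<\infty$, write $T_C:=\inf\{n\ge1:X_n\in C\}$. Let $\Pr_C$ be the law of the chain started from $\pi(\cdot\cap C)/\pi(C)$.

### 2.1 The Forecaster

Take increasing finite partitions $\mathcal A_r$ that generate the sigma algebra of $F$. Take increasing finite sets $\mathcal P_r$ of probability measures whose union is dense. If $F$ is finite, $\mathcal A_r$ consists of singletons and $\mathcal P_r$ of the probability vectors with entries in $2^{-r}\mathbb Z$.

A *mark sequence* is an element $s$ of $\{0,1\}^{\mathbb N}$. It is a guess at some of the times when the hidden chain was in a fixed set. Let $\Pi$ be the law of $s$ when its ones form a renewal process started at time $-1$, with gap probabilities $1/(t(t+1))$, $t\ge1$.

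An *expert* of memory $r$ is a map
$$e:(\mathcal A_r\times\{0,1\})^r\to\mathcal P_r\cup\{*\},$$
where $*$ means abstention. Its advice $e_n(s)$ is its value at the last $r$ pairs (cell of $Y_i$, $s_i$). Negative times are filled with a fixed cell and $s_i=0$. The experts of memory $r$ share prior weight $2^{-r}$ equally, and $w(e)$ denotes the weight of $e$.

For any forecaster $\Phi$, define
$$W_n^\Phi(e,s):=\exp\Big\{\frac12\sum_{i<n,\ e_i(s)\ne*}\big(\|\Phi_i-\delta_{Y_{i+1}}\|^2-\|e_i(s)-\delta_{Y_{i+1}}\|^2\big)\Big\}.$$
Our forecaster is defined recursively by
$$\hat Q_n:=\frac{\sum_e w(e)\int I\{e_n(s)\ne*\}\,e_n(s)\,W_n^{\hat Q}(e,s)\,\Pi(ds)}{\sum_e w(e)\int I\{e_n(s)\ne*\}\,W_n^{\hat Q}(e,s)\,\Pi(ds)} .\tag{1}$$

### 2.2 Consistency for General Observations

**Condition 6** *For some $C$ with $0<\pi(C)<\infty$, $\sum_t\Pr_C(T_C>t)/t<\infty$. Equivalently, $\mathbb E_C\log T_C<\infty$.*

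**Theorem 7** *Under Conditions 3 and 6, $\mathcal E_k(\hat Q,A)\to0$ a.s. for every $A$ with $0<\pi(A)<\infty$.*

No smoothness or transition density is assumed, and $\pi$ may be infinite on every open set. The Markov property can also be dropped.

**Theorem 8** *Let $\theta$ be an invertible, conservative, ergodic transformation preserving a sigma finite measure $\mathbb M$. Let $Y_n=Y_0\circ\theta^n$ take values in $F$, and let $\Pr\ll\mathbb M$. Suppose that $\int_C\log T_C\,d\mathbb M<\infty$ for some $C$ with $0<\mathbb M(C)<\infty$, where $T_C$ is the return time under $\theta$. Then $\mathcal E_k(\hat Q,A)\to0$ a.s. along the visits of $\theta^n$ to any $A$ with $0<\mathbb M(A)<\infty$.*

### 2.3 Consistency for Finitely Many Symbols

**Condition 9** *$E$ is countable, $F$ is finite, and for some $C$ with $0<\pi(C)<\infty$,*
$$\sum_{\log n<t\le n}\frac{\Pr_C(T_C>t)}t\to0 .$$

**Theorem 10** *Under Conditions 3 and 9, $\hat Q$ is consistent.*

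The range of summation has a simple origin. After $k$ cycles of the chain there are enough data to learn the behavior of cycles of length up to a multiple of $\log k$. Cycles longer than $e^k$ have typically not occurred. Only the lengths in between have to be paid for.

### 2.4 Necessity

**Condition 11** *$b$ is positive and nondecreasing, and $2b(n)\le b(n^2)\le c_b\,b(n)$ for some constant $c_b$ and all large $n$.*

Let $\mathcal H(b)$ be the class of models that satisfy Condition 3 and have $\Pr_C(T_C>n)=O(1/b(n))$ for some $C$. Put
$$\Delta_b(n):=\sum_{\log n<t\le n}\frac1{t\,b(t)} .$$

**Theorem 12** *Assume Condition 11.*

*i. If $\sum_n1/(nb(n))=\infty$, no forecaster is consistent for all models in $\mathcal H(b)$ with $F=[0,1]\times\{0,1\}$.*

*ii. If $\liminf_n\Delta_b(n)>0$, no forecaster is consistent for all models in $\mathcal H(b)$ with $E$ countable and $F=\{0,1\}$.*

In the counterexamples, someone who knows the model can recover the hidden state from the data. Once in each cycle, that person predicts the next bit with certainty.

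**Corollary 13** *Assume Condition 11. A consistent forecaster exists for the class in i. if and only if $\sum_n1/(nb(n))<\infty$. If $\Delta_b(n)$ has a limit in $[0,\infty]$, one exists for the class in ii. if and only if that limit is zero.*

## 3 Applications

Recurrence is often quantified by the expected number of visits to a set, and this is enough to check our conditions.

**Proposition 14** *If $0<\pi(C)<\infty$ and $\sum_{i<n}P^i(x,C)\ge g(n)$ for all $x\in C$, then $\Pr_C(T_C\ge n)\le2/g(n)$.*

For a $\beta$-recurrent chain in the sense of Karlsen and Tjøstheim (2001) and a small set $C$, we may take $g$ regularly varying with index $\beta$. Hence Condition 6 holds for all such chains with $\beta>0$, whichever function of the chain is observed. It also holds in Example 2, where $g(n)\asymp\sqrt n$.

**Example 15** *Let $\log_{(i)}$ be the $i$-fold logarithm, and let $\log^*n$ be the number of logarithms needed to bring $n$ down to at most one. For $\gamma\ge0$ set*
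$$b(n):=(\log^*n)^\gamma\prod_{1\le i<\log^*n}\log_{(i)}n .$$
*Condition 11 holds. When $\gamma=0$, the substitution $t=e^x$ shows that $\int_{\log n}^n dt/(tb(t))=1$. Hence $\Delta_b(n)\sim(\log^*n)^{-\gamma}$, and $\sum_n1/(nb(n))$ converges exactly when $\gamma>1$. So continuous observations can be forecast over $\mathcal H(b)$ if and only if $\gamma>1$. Binary functions of countable chains can be forecast if and only if $\gamma>0$.*

In particular, neither is possible for $b(n)=\log n$, which is the recurrence rate of the planar random walk.

## 4 Discussion

The forecaster (1) is a theoretical device: we give no rates and no efficient implementation. Theorem 10 asserts convergence in probability only, and its proof uses a state at which the chain regenerates. We do not know whether it extends to every HRMC with finitely many observed symbols. The case $\liminf\Delta_b=0<\limsup\Delta_b$ is also left open.

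## A Proofs

### A.1 The Basic Inequality

Put $M_n(\Phi):=\sum_ew(e)\int W_n^\Phi(e,s)\,\Pi(ds)$, so that $M_0(\Phi)=1$.

**Lemma 16** *$M_n(\hat Q)$ is nonincreasing, and $M_n(Q)$ is a supermartingale.*

**Proof.** The map $\mu\mapsto\exp(-\|\mu-\delta_y\|^2/2)$ is concave where $\|\mu-\delta_y\|\le1$. By (1) and Jensen's inequality, the total weight of the pairs $(e,s)$ that give advice at time $n$ cannot increase. The other weights do not change.

For $\Phi=Q$, a pair that gives advice has its weight multiplied by
$$\exp\big(-\|d\|^2/2+\langle d,\delta_{Y_{n+1}}-Q_n\rangle\big),\qquad d:=e_n(s)-Q_n .$$
The inner product has conditional mean zero and lies in an interval of length $\|d\|$. By Hoeffding's lemma, the factor has conditional mean at most one. ■

Let $\Phi$ be either $\hat Q$ or $Q$, so that $M^*:=\sup_nM_n(\Phi)<\infty$ a.s. Fix an expert $e$ and a mark sequence $s$ with ones at $v_1<v_2<\dots$, and put $v_0=-1$. Write $e_i=e_i(s)$, and let $\sum'$ run over the times $i<n$ with $e_i\ne*$.

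We have $w(e)\,\Pi(s_0,\dots,s_{n-1})\,W_n^\Phi(e,s)\le M^*$. Taking logarithms and expanding the squares around arbitrary probability measures $\bar Q_i$ gives
$$\begin{aligned}\sum{}'\|\Phi_i-\bar Q_i\|^2\le{}&\sum{}'\|e_i-\bar Q_i\|^2+2\log\frac{M^*}{w(e)}+4\sum_{j\ge0:\,v_j<n}\log(1+v_{j+1}-v_j)\\&+2\sum{}'\langle\Phi_i-e_i,\delta_{Y_{i+1}}-\bar Q_i\rangle .\end{aligned}\tag{2}$$
This holds pathwise, so $s$ may depend on the hidden chain.

We shall also use the elementary bound
$$\log\Big(1+\sum_{i\le J}\tau_i\Big)\le\log(1+rJ)+\sum_{i\le J}\log(1+\tau_i)I\{\tau_i>r\}.\tag{3}$$

### A.2 Proof of Theorems 7 and 8

The two-sided shift of an HRMC under its stationary sigma finite measure is conservative and ergodic. So Theorem 7 is a special case of Theorem 8, which we now prove. Normalize $\mathbb M(C)=1$.

*Choice of marks.* Mark each visit to $C$ independently with probability $\epsilon$. This replaces the system by its product with a Bernoulli shift, which is again conservative and ergodic (Furstenberg and Weiss, 1978). Let $s_i$ indicate a mark at time $i\in\mathbb Z$, and let $C':=\{s_0=1\}$. By (3), Kac's formula and Jensen's inequality,
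$$\eta:=\int_{C'}\log(1+T_{C'})\,d\mathbb M\le\epsilon\log(1+r/\epsilon)+\int_C\log(1+T_C)I\{T_C>r\}\,d\mathbb M .$$
Taking $r$ large and then $\epsilon$ small makes $\eta$ as small as we wish.

*Choice of $\bar Q_i$.* Let $D$ be the event that a mark occurs at one of the times $-l+1,\dots,0$. It has finite measure and increases to the whole space as $l\to\infty$. Put $\mathcal G_i:=\sigma(Y_j,s_j:j\le i)$. On $D$, let $\bar Q$ be the conditional law of $Y_1$ given $\mathcal G_0$ under $\mathbb M$ restricted to $D$. Set $\bar Q_i:=\bar Q\circ\theta^i$.

The partitions $\mathcal A_r$ generate and $\bigcup_r\mathcal P_r$ is dense. Hence there are experts $e$ that abstain exactly off $D$ and make $\int_D\|e-\bar Q\|^2d\mathbb M$ arbitrarily small. In this integral, $e$ is evaluated on the two-sided sequence at time zero.

*The martingale term.* Fix $j\ge0$ and normalize $\mathbb M$ on $\theta^{-j}D$. For $i\ge j$ this set belongs to $\mathcal G_i$. By invariance, $\bar Q_i$ is then the conditional law of $Y_{i+1}$ given $\mathcal G_i$ on $\theta^{-i}D$.

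Apart from finitely many terms, the last sum in (2) is therefore a martingale whose increments are bounded and vanish off $\theta^{-i}D$. By the martingale strong law it is $o(\sum_{i<n}I_D\circ\theta^i)$. The sets $\theta^{-j}D$ cover the space, so this holds $\mathbb M$-a.e., and hence $\Pr$-a.s.

*Conclusion.* Divide (2) by $L_n:=\sum_{i<n}I_C\circ\theta^i$ and apply Hopf's ratio ergodic theorem (Aaronson, 1997). Letting $e$ approach $\bar Q$ gives
$$\limsup_n L_n^{-1}\sum_{i<n}I_D\circ\theta^i\,\|\Phi_i-\bar Q_i\|^2\le4\eta$$
for both choices of $\Phi$. Consequently
$$\limsup_nL_n^{-1}\sum_{i<n}I_A\circ\theta^i\,\|\hat Q_i-Q_i\|^2\le16\eta+\mathbb M(A\setminus D).$$
Let $l\to\infty$ and then $\eta\to0$. The number of visits to $A$ before time $n$ is asymptotic to $\mathbb M(A)L_n$, so the result follows. ■

### A.3 Proof of Theorem 10

Pick $o\in C$ and normalize $\pi(\{o\})=1$. Let $T_0<T_1<\dots$ be the visits to $o$, and $\tau_i:=T_i-T_{i-1}$.

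A cycle from $o$ longer than $t$ contains more than $\sqrt t$ visits to $C$, or a return time to $C$ longer than $\sqrt t$. By Kac's formula,
$$\Pr(\tau_1>t)\le\pi(C)\big(t^{-1/2}+\Pr\nolimits_C(T_C>\sqrt t)\big).$$
So Condition 9 also holds for $C=\{o\}$. In particular $\Pr(\tau_1>t)\log t\to0$.

*Choice of marks and expert.* Experts of memory $r$ satisfy $\log(1/w(e))\le c^r$ for a constant $c>1$. Given $k$, set
$$r:=\Big\lfloor\frac{\log k}{2\log c}\Big\rfloor,\qquad p:=\Pr(\tau_1>\sqrt r),\qquad\epsilon:=\max\{(p/\log r)^{1/2},r^{-1/4}\}.$$
As $k\to\infty$, we have $\epsilon\log r\to0$, $p/\epsilon\to0$ and $\epsilon\sqrt r\to\infty$.

Mark each visit to $o$ independently with probability $\epsilon$. Let $\bar Q_i$ be the conditional law of $Y_{i+1}$ given the observations and marks up to time $i$. Once a mark has occurred, the Markov property makes $\bar Q_i$ a fixed function of the observations since the last mark. So some expert $e$ of memory $r$ abstains exactly when the last $r$ times carry no mark, and is otherwise within $O(2^{-r})$ of $\bar Q_i$.

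*The terms of (2).* Apply (2) at the stopping time $n=v_K$, where $K:=\lceil2\epsilon k\rceil$. With probability tending to one, $T_k\le v_K\le T_{3k}$.

The expert gives advice at most $Kr$ times. Hence the first term on the right of (2) is $o(k)$, and the martingale term is $O_p(\sqrt{Kr})=o_p(k)$. The second term is $O_p(\sqrt k)$. By (3) and concavity, the third is, with probability tending to one, at most
$$4\log(2+T_0)+4K\log(1+3kr/K)+4\sum_{i\le3k}\log(1+\tau_i)I\{\tau_i>r\}.$$
The middle term is $O(k\epsilon\log r)=o(k)$.

For the last term, $k\Pr(\tau_1>e^k)\to0$, so we may truncate at $e^k$. Moreover,
$$\mathbb E\big[\log(1+\tau_1);\,r<\tau_1\le e^k\big]\le\Pr(\tau_1>r)\log(2+r)+\sum_{r<t\le e^k}\frac{\Pr(\tau_1>t)}t\to0,$$
because three intervals of the form $(\log n,n]$ cover $(r,e^k]$. Thus the sum of $\|\hat Q_i-Q_i\|^2$ over the times $i<T_k$ at which $e$ gives advice is $o_p(k)$.

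*The remaining visits.* Count cycles backwards from $T_{i-1}$ until a mark is met. The probability that no mark lies in $[T_{i-1}-r/2,T_{i-1}]$ is at most
$$(1-\epsilon)^i+\frac2{\epsilon\sqrt r}+\frac p\epsilon .$$
This event is independent of the $i$-th cycle, whose expected number of visits to $A$ is $\pi(A)$. The expected number of those visits that come at least $r/2$ steps into the cycle tends to zero.

So $e$ abstains at only $o_p(k)$ of the visits to $A$ before $T_k$. The total number of these visits is asymptotic to $k\pi(A)$, which completes the proof. ■

### A.4 Proof of Theorem 12

We construct a random family of models on which every forecaster fails on average. Constants $c,c_0,c_1$ depend only on $c_b$. The integer $j_0$ is large.

**Cycle lengths.** Put $n_j:=2^{2^j}$. For $j\ge j_0$, let $a_j$ be the largest power of two not exceeding $b(n_j)/b(n_{j_0})$. Then $m_j:=a_{j+1}/a_j$ is a power of two in $[2,\bar m]$, where $\bar m:=2c_b$.

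Generate $\tau$ by going through the levels $j=j_0,j_0+1,\dots$. At level $j$, move on with probability $1/m_j$. Otherwise choose uniformly one of the $2^j$ intervals $(2^i,2^{i+1}]$ inside $(n_j,n_{j+1}]$, choose $\tau$ uniformly in it, and stop. The decision at level $j$ can be made from $2^{j+2}$ fair bits, which we call the *level $j$ string*.

Let $f$ be the probability function of $\tau$. Then $\Pr(\tau>n_j)=1/a_j\ge\bar m^{-j}$, and the tail of $\tau$ is slowly varying and $O(1/b)$. Also $f(t)\le2/t$, and $f(t')\le cf(t)$ whenever $t>n_{j_0}$ and $t/2\le t'\le t$.

Let $T_0=0$, and let $T_k$ be the sum of $k$ independent copies $\tau_1,\dots,\tau_k$. If $T_k=t$, one summand is at least $t/k$ and the others are at most $t$. Hence, for $t\ge1$,
$$u(t):=\sum_k\Pr(T_k=t)\le\sum_k\frac{2k^2}t\Pr(\tau\le t)^{k-1}\le\frac4{t\Pr(\tau>t)^3}.$$
Since $u(t)=0$ for $1\le t\le n_{j_0}$, it follows for large $j_0$ that
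$$u(t)\le t^{-7/8},\qquad t\ge1.\tag{4}$$

A *$j$-cluster* is a maximal run of points $T_k$ whose consecutive distances are at most $n_j$. Fix $i_0\ge j_0$. For a finite nonempty family $\mathcal S$ of $i_0$-clusters, let $d$ range over the distances between consecutive members. The *score* of $\mathcal S$ is
$$40\sum_{\Gamma\in\mathcal S}|\Gamma|-\sum\log_2d .$$
Let $G$ be the supremum of the scores of families containing the first cluster. Let $Z$ be the sum of $\prod d^{-1/2}$ over the same families.

**Lemma 17** *$\mathbb EZ\le2$. There is a constant $c_0$ such that $\sum_{i_0\le j<h}2^j/a_j>c_0$ implies $\mathbb EG\le c2^h$.*

**Proof.** The clusters and the gaps separating them are independent. By (4), the expected sum of $d^{-1/2}$ over the distances from one cluster to all later ones is at most
$$a_{i_0}\sum_{d>n_{i_0}}d^{-11/8}\le1/2 .$$
Summing a geometric series gives $\mathbb EZ\le2$.

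For $j\ge i_0$, a $(j+1)$-cluster consists of iid $j$-clusters. Their number is independent of them and geometric with mean $m_j$. Passing from one to another reduces the score by at least $2^j$. Let $H_j$ be the positive part of (best score inside a $j$-cluster) $-\,2^j$. Then
$$H_{j+1}\le\Big(\sum_iH_j^{(i)}-2^j\Big)^+,\qquad H_{i_0}\le40|\Gamma| .$$

The size $|\Gamma|$ is geometric with mean $a_{i_0}$. Replacing each point by an independent exponential variable shows that $H_{i_0}$ is dominated, in increasing convex order, by an exponential variable with mean $\mu_{i_0}:=40a_{i_0}$. The recursion preserves this order.

It also preserves the class of laws that are exponential with mean $\mu_j$ with probability $p_j$, and zero otherwise. Laplace transforms and lack of memory give
$$\mu_{j+1}=\mu_j\big(1+(m_j-1)p_j\big),\qquad p_{j+1}\mu_{j+1}=m_jp_j\mu_je^{-z_j},\qquad z_j:=\frac{2^j}{\mu_{j+1}},$$
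with $p_{i_0}=1$.

Now consider families containing the first cluster. Extending the range from the first $j$-cluster to the first $(j+1)$-cluster raises the best score by at most $\sum_{i\ge2}H_j^{(i)}$. This has mean at most $(m_j-1)p_j\mu_j=\mu_{j+1}-\mu_j$. Hence $\mathbb EG\le\lim_j\mu_j$.

To bound the limit, put $x_j:=\mu_j/a_j$ and $y_j:=p_jx_j$. Then
$$x_j-x_{j+1}=(1-1/m_j)(x_j-y_j),\qquad y_{j+1}=y_je^{-z_j},\qquad z_j=\frac{2^j/a_j}{m_jx_{j+1}} .$$
Both sequences are nonincreasing. Moreover $y_j\le x_{j+1}$, so $p_{j+1}\le e^{-z_j}$.

Let $z^*:=\log(3\bar m)$ and suppose that $z_j\le z^*$.

- If $y_j\ge x_j/2$, then $y_j-y_{j+1}\ge z_jx_{j+1}/c$.
- If $y_j<x_j/2$, then $x_j-x_{j+1}\ge x_{j+1}/4$.

In both cases $x_j+y_j$ decreases by at least $2^j/(ca_j)$. It starts at 80 and stays positive. For suitable $c_0$, therefore, some $j<h$ has $z_j>z^*$, and so $\mu_{j+1}<2^h$.

From that level on, $(m_{i+1}-1)p_{i+1}\le\bar me^{-z_i}\le1/3$, and hence $z_{i+1}\ge3z_i/2$. The remaining growth factors of $\mu$ thus have product at most $c$. ■

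For $J\ge j_0$, choose increasing integers $h(J)\ge2^{J+6}$ such that
$$\sum_{J+5\le j<h(J)}2^j/a_j>c_0 .\tag{5}$$
In case *i.* this is possible because the full series diverges.

In case *ii.* we take $h(J)=2^{J+6}$. Then $\log n_{h(J)}>n_{J+5}$, so the sum in (5) is at least $b(n_{j_0})\Delta_b(n_{h(J)})$. This exceeds $c_0$ for all $J\ge j_0$ once $j_0$ is large.

**The models.** The observations are letters $Y_n=(U_n,D_n)$ with $D_n\in\{0,1\}$. The $U_n$ are iid uniform, on $[0,1]$ in case *i.* and on $\{0,1\}$ in case *ii.* Time is cut into cycles, the first starting at zero. Positions within a cycle are numbered $1,2,\dots$.

For each $j\ge j_0-1$, consider the binary digits of the $U$'s at positions in $(n_j/2,n_j]$. Reserve $\ell_j:=\lceil c_1h(j+1)\rceil$ of them as the level $j$ *address*. If $j\ge j_0$, reserve $2^{j+2}$ more as the level $j$ *value*. There is room for this in case *i.* because each $U$ has infinitely many digits, and in case *ii.* because $\ell_j=O(2^j)$.

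The model is indexed by a random *key* $\omega=(\omega_j)_{j\ge j_0-1}$. For $j\ge j_0$, $\omega_j$ assigns a string of $2^{j+2}$ bits to each address, and $\omega_{j_0-1}$ assigns a single bit. All these bits are independent and fair. The key is used in two ways.

- The level $j$ string of a cycle is its value plus $\omega_j(\text{address})$, modulo two. These strings determine the cycle length by the rule above, using only digits inside the cycle.
- At position $r:=n_{j_0-1}+1$, the bit $D$ equals $\omega_{j_0-1}(\text{address})$. All other $D$'s are independent and fair.

For every key the cycles are iid, and their lengths have law $f$. Let $X_n$ be the word formed by the letters of the current cycle up to time $n$. On the set of admissible words this is an HRMC, countable in case *ii.*

The set $C$ of one letter words has return time $\tau$, and $X_0$ has law $\pi(\cdot\cap C)$ when $\pi(C)=1$. So the model belongs to $\mathcal H(b)$.

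Let $A$ be the set of words of length $r-1$, so that $\pi(A)=1$. Given the key, the observations determine $X_n$. At a visit to $A$, therefore, $Q_n=q_{D_{n+1}}$. Here $q_0$ and $q_1$ are the laws of a letter with uniform $U$ and with $D=0$ and $D=1$, respectively.

**The hybrids.** Fix $B\ge1$ and $N>B$. Draw $k$ uniformly from $\{1,\dots,N\}$ and put $n:=T_k$. Let $\Omega_N$ be the event that

- one of $\tau_1,\dots,\tau_k$ exceeds $3n/4$, and
- $n\ge n^*$, where $n^*:=\min\{t:\Pr(\tau\ge t)\le B/N\}$.

For slowly varying tails, the ratio of the largest summand to the sum tends to one in probability (Darling, 1952; Bingham et al., 1987, Section 8.15). Also $\Pr(\tau\ge n^*)\ge B/(2N)$. It follows that
$$\liminf_N\Pr(\Omega_N)\ge1-2/B,\qquad\sum_{n\ge n^*}Nf(n)\le B.\tag{6}$$

Let $\lambda$ be the law of $(n,Y_0,\dots,Y_{n+r-1})$, restricted to $\Omega_N$ and averaged over the key. Define $\lambda_J$ in the same way, except that the $\omega_j$ with $j\ge J$ are redrawn independently in every cycle. This does not affect the law of the cycle lengths.

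Call a cycle a *middle* cycle if it starts in $(t,n-t)$. Obtain $\lambda_J^t$ from $\lambda_J$ by replacing the letters of the middle cycles with independent uniform letters.

**Lemma 18** *If $J\ge j_0$ and $t\ge n_{2h(J)+4}$, then $\|\lambda_J-\lambda_J^t\|_{TV}\le c\sqrt B\,2^{-h(J)}$.*

**Proof.** Fix the keys below level $J$. Put $L:=n_J$ and $\Theta:=4^{h(J)}$, so that $t\ge2^{16\Theta}$. Only values $n>2t$ contribute.

*Densities.* Given that a cycle has length $\tau$, its $U$'s have a density $\chi_\tau$ with respect to the uniform law.

- For $\tau\le L$, it is $1/f(\tau)$ times the indicator that the strings prescribe $\tau$.
- For $\tau>L$, it is $a_J$ times the indicator that no level below $J$ stops.

So $\chi_\tau$ depends on the first $\min(\tau,L)$ letters only, and
$$\chi_\tau\le L^2,\qquad\sum_\tau f(\tau)\chi_\tau=1\quad\text{for every sequence of letters}.\tag{7}$$
The bit at position $r$ contributes a further factor, equal to twice the indicator that it agrees with the key.

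Given $R:=\{T_0,\dots,T_k\}$, let $H_R$ be the product of all these factors. The cycle starting at $n$ has only the factor for position $r$. Define $H_R^t$ by omitting the middle cycles. These are the conditional densities of the letters under $\lambda_J$ and $\lambda_J^t$. A set $R$ allowed by $\Omega_N$ has probability $\rho(R):=N^{-1}\prod_if(\tau_i)$.

*Good sets.* Use clusters of level $i_0=J+5$, which are more than $L^{32}$ apart. The longest cycle splits the clusters of $R$ into a left side and a right side. Read from $0$ and from $n$, respectively, each side is an initial segment of a renewal process with law $f$.

Call $R$ *good* if $G\le\Theta$ and $Z\le\Theta$ on both sides. By (5), Lemma 17 and Markov's inequality, the other sets have total probability at most $c2^{-h(J)}$.

*Second moment.* Fix $n$ and a good $R$ ending at $n$. Let $R'$ run over the allowed sets ending at $n$, and let $\mathbb E_0$ integrate over iid uniform letters. We claim that
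$$\sum_{R'}\rho(R')\Big(\mathbb E_0\big[(H_R-H_R^t)(H_{R'}-H_{R'}^t)\big]\Big)^+\le cNf(n)2^{-\Theta}.\tag{8}$$

Say that $R'$ *touches* a cluster $\Gamma$ of $R$ if it has a point at distance less than $L$ from $\Gamma$. Let $\mathcal S$ be the family of touched clusters. It contains the first and the last cluster.

Suppose no member of $\mathcal S$ contains the start of a middle cycle. Then the middle factors of $H_R$ involve letters that occur in no other factor. They integrate to one, and the expectation in (8) is zero. Otherwise we bound that expectation by $\mathbb E_0[H_RH_{R'}]+\mathbb E_0[H_R^tH_{R'}^t]$. The following four steps apply to either term.

1. Integrating the $D$'s gives at most $2^{|R\cap R'|}\le\prod_{\Gamma\in\mathcal S}2^{|\Gamma|}$.
2. For each $\Gamma\in\mathcal S$, fix the first and last points $x_\Gamma\le y_\Gamma$ of $R'$ that touch it. There are at most $(2L|\Gamma|)^2$ choices. Bound the factor $\chi$ of the cycle starting at $y_\Gamma$ by $L^2$.
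3. The factors $\chi$ at points of $R'$ outside the intervals $[x_\Gamma,y_\Gamma]$ integrate to one. Between consecutive members of $\mathcal S$ on the same side, at distance $d$, the products of $f$ sum to at most $2d^{-7/8}$, by (4). The passage between the two sides contains the cycle of $R'$ longer than $3n/4$, with fewer than $N$ cycles before and after it. There the products of $f$ sum to at most $cN^2f(n)$.
4. For fixed letters, the sum of $\prod f(\tau)\chi_\tau$ over all paths from $x_\Gamma$ to $y_\Gamma$ is at most one. Indeed, by (7) it is the probability that a Markov chain on the integers visits $y_\Gamma$. This remains true when $\chi$ is replaced by one at middle points. The remaining density, that of $R$, then integrates to one.

Now $L^4\le d^{1/8}$ and $8|\Gamma|^22^{|\Gamma|}\le2^{4|\Gamma|}$. So the total contribution of a given $\mathcal S$ is at most
$$cNf(n)\,L^8\prod_{\Gamma\in\mathcal S}2^{4|\Gamma|}\prod d^{-3/4},$$
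where the distance between the two sides is omitted from the last product.

Some member of $\mathcal S$ has a point farther than $t$ from both $0$ and $n$. Therefore
$$t\le L^{32}\sum|\Gamma|+\sum d\le L^{32}\prod2^{|\Gamma|}\prod d .$$
The contribution of $\mathcal S$ is thus at most
$$cNf(n)\,t^{-1/8}L^{12}\prod2^{5|\Gamma|}\prod d^{-1/8}\prod d^{-1/2}.$$
On each side, the first two products together are at most $2^{G/8}$, and the third sums to at most $Z$. Since $t^{-1/8}L^{12}(2^{\Theta/8}\Theta)^2\le2^{-\Theta}$, this proves (8).

By (8), the function $\sum\rho(R)(H_R-H_R^t)$, summed over good $R$ ending at $n$, has squared $L_2$ norm at most $c\Pr(T_k=n)Nf(n)2^{-\Theta}$. By the Cauchy–Schwarz inequality and (6), the $L_1$ norms sum over $n$ to at most $(cB2^{-\Theta})^{1/2}$. Adding the sets that are not good proves the lemma. ■

**Proof of Theorem 12.** Let $J\ge j_0-1$, $h:=h(J+1)$ and $t:=n_{2h+4}$. We first compare $\lambda_J^t$ with $\lambda_{J+1}^t$.

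Generate the cycle lengths, strings and addresses first, and compute the values from the keys afterwards. Suppose the level $J$ addresses of the cycles outside the middle are distinct. Then the outputs of $\omega_J$ that they use are independent and uniform, exactly as if $\omega_J$ had been redrawn in each cycle.

At each end, the number of such cycles is dominated by a geometric variable with mean $a_{2h+4}\le\bar m^{2h+4}$. A repeated address therefore has probability at most $8\bar m^{4h+8}2^{-\ell_J}$. This is at most $2^{-h}$ for suitable $c_1$.

Combine this with Lemma 18, noting that $\lambda_{j_0-1}^t=\lambda_{j_0-1}$, and sum over $J$. For each $n$ only finitely many levels matter, so $\lambda_J\to\lambda$. We obtain
$$\|\lambda-\lambda_{j_0-1}\|_{TV}\le c\sqrt B\sum_{J\ge j_0}2^{-h(J)}\le c\sqrt B\,2^{-j_0},$$
uniformly in $N$.

Under $\lambda_{j_0-1}$ the letters are iid uniform given $n$. So $D_{n+r-1}$ is a fair bit, independent of what any forecaster $\Phi$ has seen at time $n+r-2$. The mean of $\|\Phi_{n+r-2}-q_{D_{n+r-1}}\|^2$ under $\lambda_{j_0-1}$ is then at least $\Pr(\Omega_N)\|q_0-q_1\|^2/4$.

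The time $n+r-2$ is the visit to $A$ in cycle $k+1$. Averaging over the key and using (6),
$$\liminf_N\mathbb E\,\mathcal E_N(\Phi,A)\ge\Big(1-\frac2B\Big)\frac{\|q_0-q_1\|^2}4-c\sqrt B\,2^{-j_0}.$$
This is positive for $B=4$ and $j_0$ large. By dominated convergence, $\Phi$ cannot be consistent for every key.

In case *ii.* the alphabet so far has four letters. To obtain binary data, report $D_n$ at time $2n$ and $U_n$ at time $2n+1$, and add the parity of time to the hidden state. Return times double. When $X_n\in A$, the true forecast at time $2n+1$ is $\delta_{D_{n+1}}$. The same bound then holds with $\delta_0,\delta_1$ in place of $q_0,q_1$. ■

### A.5 Proof of Corollary 13 and Proposition 14

Corollary 13 follows by combining Theorems 7, 10 and 12.

For Proposition 14, start the chain from $\pi$. Decomposing at the last visit, the paths that meet $C$ before time $n$ have measure $\pi(C)\,\mathbb E_C\min(T_C,n)$. By the strong Markov property at the first visit, such a path makes on average at least $g(n)$ visits before time $2n$. The integral of the number of these visits is $2n\pi(C)$. Hence $n\Pr_C(T_C\ge n)\,g(n)\le2n$. ■
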